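\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Strategies in Distribution, up to a Bounded Error, for Coordinated Gaussian Sensor Networks with Adversarial Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several sensors observe a Gaussian source in Gaussian noise and report over a Gaussian multiple access channel, which captured sensors jam. For identical sensors that share a secret with the receiver, Akyol, Rose, Ba\c{s}ar and Langbort showed that randomized uncoded transmission and Gaussian jamming form a saddle point for the expected squared error. We strengthen this from the expectation of the error to its distribution. Under per-block power constraints, normalized and secretly rotated uncoded transmission and spherical jamming form a saddle point in the stochastic order, up to an additive term in the \emph{total} squared error. This term has an exponential tail, uniformly in the block length. All codes are allowed, and both players may use noiseless feedback. The result requires one explicit inequality on the network parameters. It holds for all symmetric networks, for an open set of asymmetric networks around them, and for any network whose jammers are strong enough. For these networks we obtain a strong converse, the exact dispersion and the moderate deviations constant. To our knowledge these are new even for identical sensors without adversary or feedback. The proof replaces Witsenhausen's lemma by an exponential moment inequality that combines all cuts of the network. Its first-moment consequence recovers the saddle point for the expected error.
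\end{abstract}

\section{Introduction}

A cyber-physical system acts on estimates formed from the reports of its sensors, and some of those sensors may be controlled by an attacker. A guarantee on the expected estimation error does not determine how often the error will exceed what the system can tolerate. It is therefore natural to ask which communication and attack strategies are optimal when the players care about the distribution of the error.

We study this question in the model of Akyol, Rose, Ba\c{s}ar and Langbort \cite{ARBL}, a network version of Ba\c{s}ar's jamming game \cite{Basar}. There are $M$ transmitters and $K$ adversarial sensors, and the channel adds their signals. Theorem~1 of \cite{ARBL} treats identical sensors that can \emph{coordinate}, meaning that the transmitters and the receiver share randomness hidden from the adversary. It shows that uncoded transmission with a secret sign and coherent Gaussian jamming form a saddle point for the mean squared error.

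The converse half of that theorem is due to Gastpar \cite{Gastpar08}. Tian, Chen, Diggavi and Shamai \cite{TCDS} extended it to networks in which channel quality is proportional to observation quality. Gastpar \cite{Gastpar05} also examined feedback in a Gaussian sensor network and found it of no use at equal source and channel bandwidths. Lapidoth and Tinguely \cite{LT} proved that uncoded transmission of a bivariate Gaussian source is optimal with feedback below a threshold signal-to-noise ratio. All these results concern expected distortion. The argument of \cite{Gastpar08} bounds the \emph{expected} correlation of the channel inputs by Witsenhausen's lemma \cite{Wits}. It leaves open whether some code beats uncoded transmission by a fixed margin on, say, half of the blocks.

Distributional results are available for other models. Kostina and Verd\'u \cite{KV} treat the dispersion of point-to-point joint source-channel coding. Vora and Kulkarni \cite{VK} prove a second-order minimax theorem for one transmitter and a jammer over finite alphabets. Second-order results for the Gaussian multiple access channel, such as \cite{ML,Tan}, concern independent messages. We know of no earlier strong converse or dispersion for the sensor network with $M\geq2$.

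In this paper we solve the coordinated game in distribution, up to a bounded error, under per-block power constraints and an explicit condition on the network (Assumption~\ref{as}). The condition holds for all symmetric and all proportional networks, and on an open set containing them. Theorem~\ref{main} gives a pair of strategies from which neither player can deviate so as to move the law of the total squared error in its favor by more than a term of order one. For comparison, the total error has order $N$ at block length $N$, and its fluctuations have order $\sqrt N$. It follows that the optimal distortion at excess probability $\epsilon$ is
\[
D^*+\sqrt{\mathcal V/N}\,Q^{-1}(\epsilon)+O\big((\log N)/N\big),
\]
with explicit $D^*$ and $\mathcal V$, with or without feedback. Theorem~\ref{mean} shows that the inequality behind this result also yields the saddle point of \cite[Theorem~1]{ARBL}, under the average power constraints used there.

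Several ingredients come from earlier work. The use of more than one cut to handle feedback follows \cite{LT}, and comparing a source likelihood ratio with a channel likelihood ratio is the idea of the converse in \cite{KV}. Spherically symmetric random codes are standard against Gaussian-channel jammers \cite{HN}. Other borrowed tools are credited where they appear. The new step is Lemma~\ref{key}. It weights the $2^M-1$ cuts so that all correlations between channel inputs cancel in every realization.

Section II describes the game. Section III contains the main theorem and its consequences, and Section IV treats average power constraints. Section V concludes. The lemmas are proved in the appendices.

\section{Preliminaries}

\subsection{Notation}
Signals are vectors in $\mathbb R^N$, with entries $X(i)$, Euclidean norm $|X|$ and inner product $\ip{X}{Y}$. We write $Y^{i-1}=(Y(1),\dots,Y(i-1))$, and $e_k$ is the $k$th unit vector. For a tuple $u=(u_1,\dots,u_M)$ of signals and $w\in\mathbb R^M$, let
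\[
u[w]=\sum_{m=1}^M w_mu_m .
\]
The density of $\mathcal N(0,vI_N)$ is $\phi_v$, and $Q$ is the standard normal tail function.

The letters $C,\lambda$ denote positive constants that may change from line to line. They depend on the network parameters only, never on $N$ or on the strategies. For real random variables we write
\[
\xi\lesssim\eta\quad\text{if}\quad \PP(\xi>\eta+x)\le Ce^{-\lambda x}\ \text{ for all }x\ge0,
\]
and $\xi\approx\eta$ if both $\xi\lesssim\eta$ and $\eta\lesssim\xi$. By the union bound, a fixed number of such relations can be added, chained and multiplied by positive constants.

\subsection{Problem Formulation}
Let $M\ge1$ and $K\ge0$, and let $\alpha_m,\beta_m,P_m>0$. The source $S$, the sensing noises $W_m$ and the channel noise $Z$ are independent $\mathcal N(0,I_N)$ vectors. The observations and the channel output are\footnote{The cost formulas and Appendix A of \cite{ARBL} use this normalization of $U_m$. Its equation (1) places $\beta_m$ on the noise instead, which is a reparametrization.}
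\[
U_m=\beta_mS+W_m,\qquad Y=Z+\sum_{m=1}^{M+K}\alpha_mX_m .
\]
Sensors $1,\dots,M$ are the transmitters, and $U=(U_1,\dots,U_M)$. The received jamming signal is $J=\sum_{k>M}\alpha_kX_k$, and the total disturbance is $V=Z+J$.

{\bf Game model:} Player 1 consists of the transmitters and the receiver. A strategy $g$ specifies a shared secret $\Gamma$ and measurable maps
\[
X_m(i)=g_{m,i}(U_m,Y^{i-1},\Gamma),\quad m\le M,\qquad \hat S=h(Y,\Gamma).
\]
Player 2 consists of the adversarial sensors. A strategy $f$ specifies shared randomness $\Theta$ and measurable maps
\[
X_k(i)=f_{k,i}(S,U_1,\dots,U_{M+K},Y^{i-1},\Theta),\quad k>M .
\]
The variables $\Gamma$ and $\Theta$ are independent of each other, of the source and of the noises. Player 1 wants the total squared error
\[
L(g,f)=|S-\hat S|^2
\]
to be small, and Player 2 wants it to be large. This is Setting I of \cite{ARBL} with larger strategy sets, since both players have feedback and the adversary sees the source and all observations. The optimal strategies below use none of this extra information, so the results also hold without it.

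The \emph{block} power constraint requires $|X_m|^2\le NP_m$ for every sensor and all values of the arguments of its maps. The \emph{average} power constraint requires $\E|X_m|^2\le NP_m$ under the pair of strategies being played.

Put $\beta=(\beta_1,\dots,\beta_M)^T$, and for $m\le M$ define
\begin{gather*}
R=I+\beta\beta^T,\qquad \kappa_m=R_{mm}=1+\beta_m^2,\qquad a_m=\alpha_m\sqrt{P_m/\kappa_m},\\
\Lambda=\Big(\sum_{k>M}\alpha_k\sqrt{P_k}\Big)^2,\qquad \sigma^2=1+\Lambda,\\
c=\frac{a^T\beta}{a^TRa+\sigma^2},\qquad
D^*=1-c\,a^T\beta=\frac{\sigma^2+|a|^2}{\sigma^2+|a|^2+(a^T\beta)^2}.
\end{gather*}
Thus $U[a]$ is the signal received from full-power uncoded transmitters. In independent Gaussian noise of variance $\sigma^2$, its best estimator has gain $c$ and distortion $D^*$. The centralized estimate is $\bar S=\E\{S\mid U\}=U[b]$, where $b=\beta/(1+|\beta|^2)$. Finally, let
\[
z=\frac bc-a,\qquad \omega_m=\frac{a_m(Rz)_m}{\kappa_m},\qquad \tau_m=\frac{z_m(Rz)_m}{\kappa_m}.
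\]
From $Rb=\beta$ and $S-cU[a]=(S-\bar S)+cU[z]$ we get
\begin{equation}\label{id}
a^TRz=\sigma^2,\qquad D^*=\frac1{1+|\beta|^2}+c^2(z^TRz+\sigma^2).
\end{equation}

\section{The Block-Power Scenario}

The following condition takes the place of symmetry.

\begin{assumption}\label{as}
We have $z_m>0$ for all $m\le M$. Equivalently,
\begin{equation}\label{cond}
1+\Lambda>(1+|\beta|^2)\,(a^T\beta)\max_{m\le M}\frac{a_m}{\beta_m}-a^TRa .
\end{equation}
\end{assumption}

The condition reads $ca_m<b_m$: the uncoded scheme gives each observation less weight than the centralized estimator does. If $a$ is proportional to $\beta$, the right side of (\ref{cond}) is zero. The assumption therefore holds for all such networks, including all symmetric ones, and on a neighborhood of them, whatever the jamming power. Any other network satisfies it when $\Lambda$ is large enough.

For a strategy of Player 1, put $F_m=\alpha_mX_m/a_m$ and $F=(F_1,\dots,F_M)$. Then $Y=F[a]+V$, and the block constraint reads $|F_m|^2\le N\kappa_m$. The following lemma is proved in Appendix A.

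\begin{lemma}\label{key}
Under Assumption~\ref{as} there is $\varepsilon_0>0$, depending only on the network, with the following property. For $|\varepsilon|\le\varepsilon_0$ we have $\omega_m-\varepsilon\tau_m>0$ for all $m\le M$, and there is $\mu>0$, depending only on the network and $\varepsilon$, such that
\[
\E\exp\big(H_\varepsilon/(2\mu)\big)\le1
\]
for every $N$ and every strategy of Player 1, whenever $V\sim\mathcal N(0,\sigma^2I_N)$ is independent of $(U,\Gamma)$. Here
\begin{align*}
H_\varepsilon={}&|U[z]|^2-2\ip{F[z]}{V}+|V|^2-c^{-2}|\hat S-\bar S|^2\\
&+\sum_{m=1}^M(\omega_m-\varepsilon\tau_m)\big(|U_m|^2-|F_m|^2\big)+\varepsilon\big(|U[z]|^2-|F[z]|^2\big).
\end{align*}
No power constraint is needed.
\end{lemma}

\subsection{The Saddle Point in Distribution}

Let $g^*$ be the strategy in which $\Gamma$ is a uniformly distributed $N\times N$ orthogonal matrix and
\[
X_m=\sqrt{NP_m}\,\frac{\Gamma U_m}{|U_m|},\quad m\le M,\qquad \hat S=c\,\Gamma^TY .
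\]
Let $f^*$ be the strategy in which $\Theta$ is uniform on the sphere of radius $\sqrt N$ and
\[
X_k=\sqrt{P_k}\,\Theta,\quad k>M .
\]
Write $L^*=L(g^*,f^*)$.

\begin{theorem}\label{main}
Under Assumption~\ref{as} and block power constraints, there are $C,\lambda>0$, depending only on the network, such that for all $N\ge3$, all strategies $g$ and $f$, all $t\in\mathbb R$ and all $x\ge0$,
\begin{equation}\label{saddle}
\PP\big(L(g^*,f)>t+x\big)-Ce^{-\lambda x}\ \le\ \PP(L^*>t)\ \le\ \PP\big(L(g,f^*)>t-x\big)+Ce^{-\lambda x}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We use Lemmas~\ref{dens}--\ref{norm} of Appendix B. Put
\[
U_m^*=\sqrt{N\kappa_m}\,\frac{U_m}{|U_m|},\qquad \delta_m=U_m^*-U_m,\qquad \Delta_m=|U_m|^2-N\kappa_m .
\]

\emph{Right inequality of (\ref{saddle}).} Under $f^*$, the vector $V=Z+\sqrt\Lambda\,\Theta$ is rotation invariant and independent of $(S,U,\Gamma)$. In particular,
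\begin{equation}\label{Lstar}
L^*\ \text{has the law of}\ |S-cU^*[a]-cV|^2 .
\end{equation}

\emph{Step 1: the error of $g^*$.} The vector $U[z]$ equals $\big((Rz)_m/\kappa_m\big)U_m$ plus an i.i.d.\ Gaussian vector independent of $U_m$. Lemma~\ref{norm} therefore gives
\[
|\delta_m|^2\approx0,\qquad \ip{\delta_m}{V}\approx0,\qquad 2\ip{\delta_m}{U[z]}\approx-\frac{(Rz)_m}{\kappa_m}\Delta_m .
\]
Let $r=|U^*[z]|$ and $\xi^\circ=|\bar S-cU^*[a]-cV|=c\,|U[z]-\delta[a]-V|$. Expanding the squares, we obtain
\begin{align}
r^2&\approx|U[z]|^2-\sum_m\tau_m\Delta_m,\label{r}\\
c^{-2}(\xi^\circ)^2&\approx B^*:=|U[z]|^2-2\ip{U^*[z]}{V}+|V|^2+\sum_m\omega_m\Delta_m .\label{Bstar}
\end{align}

\emph{Step 2: the error of an arbitrary $g$.} Let $\xi=|\hat S-\bar S|$. For the moment let $V$ have the law $\mathcal N(0,\sigma^2I_N)$. By Lemma~\ref{key} and Markov's inequality, $H_{\varepsilon_0}\lesssim0$ and $H_{-\varepsilon_0}\lesssim0$. The block constraint gives $|U_m|^2-|F_m|^2\ge\Delta_m$, and the coefficients $\omega_m\mp\varepsilon_0\tau_m$ are positive. Using (\ref{r}) and both signs, we find
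\begin{equation}\label{slack}
|U[z]|^2-2\ip{F[z]}{V}+|V|^2+\sum_m\omega_m\Delta_m+\varepsilon_0\big|r^2-|F[z]|^2\big|\ \lesssim\ c^{-2}\xi^2 .
\end{equation}

Given $(U,\Gamma)$, the number $r$ is a constant and the $i$th entry of $F[z]$ is a function of $V^{i-1}$. Lemma~\ref{pred}(a) provides a vector $T$ with the same causality property, such that
\[
|T|=r,\qquad |F[z]-T|^2\le\big|r^2-|F[z]|^2\big| .
\]
Integrating out $V(N),\dots,V(1)$ in turn shows that, for every real $\theta$,
\[
\E\exp\Big(\theta\ip{F[z]-T}{V}-\tfrac12\theta^2\sigma^2|F[z]-T|^2\Big)=1 .
\]
The choice $\theta=\varepsilon_0/\sigma^2$ yields $2\ip{F[z]-T}{V}\lesssim\varepsilon_0|F[z]-T|^2$. Together with (\ref{slack}), this gives
\begin{equation}\label{B}
B:=|U[z]|^2-2\ip{T}{V}+|V|^2+\sum_m\omega_m\Delta_m\ \lesssim\ c^{-2}\xi^2 .
\end{equation}

Both sides of (\ref{B}) are fixed measurable functions of $(U,\Gamma,V)$. By Lemma~\ref{dens}, the density of $V$ under $f^*$ is at most $C\phi_{\sigma^2}$. Hence (\ref{B}) also holds under $f^*$, and we return to that law.

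\emph{Step 3: comparison.} Lemma~\ref{pred}(b), applied conditionally on $(U,\Gamma)$, shows that $B$ and $B^*$ have the same law. Using fresh randomness, draw $\xi^*$ from the conditional law of $\xi^\circ$ given $B^*$, evaluated at $B$. Then $(B,\xi^*)$ has the law of $(B^*,\xi^\circ)$, and (\ref{Bstar}) and (\ref{B}) give
\[
(\xi^*)^2\lesssim c^2B\lesssim\xi^2 .
\]
The residual $\tilde S=S-\bar S$ has i.i.d.\ centered Gaussian entries. It is independent of $(U,\Gamma,V)$ and of the fresh randomness. By its rotation invariance and (\ref{Lstar}), the variables
\[
L_1=|\tilde S+\xi e_1|^2,\qquad L_2=|\tilde S+\xi^*e_1|^2
\]
have the laws of $L(g,f^*)$ and $L^*$, respectively. Since $(\xi^*-\xi)^2\le|(\xi^*)^2-\xi^2|$,
\[
L_2-L_1=(\xi^*)^2-\xi^2+2\tilde S(1)(\xi^*-\xi)\le2\max\{(\xi^*)^2-\xi^2,0\}+\tilde S(1)^2\lesssim0 .
\]
This proves the right inequality.

\emph{Left inequality of (\ref{saddle}).} Let Player 1 use $g^*$. Condition on the source, all observations and $\Theta$, and set
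\[
G_1=\Gamma U^*[a]+Z,\qquad G_2=\Gamma(S-cU^*[a])-cZ .
\]
The law of the $N\times2$ matrix $(G_1,G_2)$ is invariant under left multiplication by orthogonal matrices. We have $Y=G_1+J$ and $L(g^*,f)=|G_2-cJ|^2$. By induction on $i$, the entry $J(i)$ is a function of $G_1^{i-1}$. The triangle inequality gives $|J|^2\le N\Lambda$.

Increase the magnitude of the last entry of $J$, keeping its sign, to obtain $J'$ with $|J'|^2=N\Lambda$. Let $d=J'(N)-J(N)$. Then $|J'|^2-|J|^2\ge d^2$, so
\[
L(g^*,f)\le|G_2-cJ'|^2-c^2d^2+2cd\,G_2(N)\le|G_2-cJ'|^2+G_2(N)^2 .
\]
By Lemma~\ref{pred}(b), the law of $|G_2-cJ'|^2$ does not depend on $f$. Taking $f=f^*$ shows that it is the law of $L^*$.

Now remove the conditioning. The vectors $\Gamma S$ and $Z$ are standard Gaussian, and $\Gamma U_m^*$ is uniform on a sphere of radius $\sqrt{N\kappa_m}$. Their entries are sub-Gaussian uniformly in $N$. Hence $G_2(N)^2\lesssim0$, and the left inequality follows.
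\end{IEEEproof}

\subsection{The Excess-Distortion Game}

For a tolerated distortion $D$, define the upper and lower values
\[
\epsilon_U(N,D)=\inf_g\sup_f\PP\big(L(g,f)>ND\big),\qquad
\epsilon_L(N,D)=\sup_f\inf_g\PP\big(L(g,f)>ND\big).
\]
Define also
\begin{equation}\label{disp}
\mathcal V=2(D^*)^2+2c^4\Big(\sum_{l,m=1}^M\omega_l\omega_mR_{lm}^2+2\sum_{m=1}^M\omega_m(Rz)_m^2-\Lambda^2\Big).
\end{equation}
Under Assumption~\ref{as} this is positive, because $\omega_m>0$ and, by (\ref{id}), $D^*>c^2\Lambda$.

\begin{cor}[Strong Converse and Dispersion]\label{clt}
Under Assumption~\ref{as} and block power constraints, the following statements hold with $\epsilon_\bullet$ equal to either $\epsilon_U$ or $\epsilon_L$.
\begin{enumerate}
\item For $N\ge3$,
\[
\sup_D\Big|\epsilon_\bullet(N,D)-Q\Big((D-D^*)\sqrt{N/\mathcal V}\Big)\Big|\le\frac{C\log N}{\sqrt N}.
\]
In particular, $\epsilon_\bullet(N,D)\to1$ for every $D<D^*$.
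\item For fixed $\epsilon\in(0,1)$,
\[
\inf\{D:\epsilon_\bullet(N,D)\le\epsilon\}=D^*+\sqrt{\mathcal V/N}\,Q^{-1}(\epsilon)+O\Big(\frac{\log N}N\Big).
\]
\item If $s_N>0$, $s_N\to0$ and $Ns_N^2\to\infty$, then
\[
\lim_{N\to\infty}\frac{-\log\epsilon_\bullet(N,D^*+s_N)}{Ns_N^2}=\frac1{2\mathcal V}.
\]
\end{enumerate}
\end{cor}

\begin{IEEEproof}
Write $\Theta=\sqrt N\,G/|G|$, where $G\sim\mathcal N(0,I_N)$ is independent of $(S,U,Z)$. Put
\[
\delta_0=\Theta-G,\qquad E=S-cU[a]-cZ-c\sqrt\Lambda\,G .
\]
By (\ref{Lstar}), we may take $L^*=|E-c\,\delta[a]-c\sqrt\Lambda\,\delta_0|^2$. The entry $E(i)$ is Gaussian with variance $D^*$. Its covariance with $U_m(i)$ is $c(Rz)_m$, and its covariance with $G(i)$ is $-c\sqrt\Lambda$. Expanding the square and applying Lemma~\ref{norm} gives $L^*\approx\sum_{i=1}^N\zeta_i$, where
\[
\zeta_i=E(i)^2+c^2\sum_m\omega_m\big(U_m(i)^2-\kappa_m\big)-c^2\Lambda\big(G(i)^2-1\big).
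\]
The $\zeta_i$ are i.i.d.\ with mean $D^*$, and their moment generating function is finite near zero. For centered jointly Gaussian variables, $\mathrm{Cov}(\xi^2,\eta^2)=2\,\mathrm{Cov}(\xi,\eta)^2$. This gives $\mathrm{Var}\,\zeta_i=\mathcal V$. Theorem~\ref{main} now yields, for all $x\ge0$,
\[
\PP\Big(\sum_i\zeta_i>ND+x\Big)-Ce^{-\lambda x}\le\epsilon_L\le\epsilon_U\le\PP\Big(\sum_i\zeta_i>ND-x\Big)+Ce^{-\lambda x}.
\]
Part 1 follows from the Berry--Esseen theorem with $x=(\log N)/\lambda$, and part 2 follows by inverting $Q$.

For part 3, take $x=Ns_N^{3/2}$, so that $x=o(Ns_N)$ and $x/(Ns_N^2)\to\infty$. The moderate deviations principle for i.i.d.\ variables with exponential moments \cite[Theorem~3.7.1]{DZ} shows that both probabilities equal $\exp\big(-(1+o(1))Ns_N^2/(2\mathcal V)\big)$. The terms $Ce^{-\lambda x}$ are negligible in comparison.
\end{IEEEproof}

\begin{remark}
For identical sensors with scalar parameters $\alpha,\beta,P$, let $\rho=\beta^2/(1+\beta^2)$. Then $\Lambda=\alpha^2K^2P$, and (\ref{disp}) becomes
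\[
\mathcal V=2(D^*)^2+2c^4\Big(\frac{\sigma^4\big(1+(M-1)\rho^2\big)}M+\frac{2\sigma^6}{M^2\alpha^2P}-\Lambda^2\Big).
\]
For $M=1$, $K=0$, $\alpha=1$ and $\beta\to\infty$, we get $\mathcal V/(2D^*)^2\to\frac12+\frac{P(P+2)}{2(1+P)^2}$. This is the sum of the Gaussian source and channel dispersions, in agreement with \cite{KV}.
\end{remark}

\begin{remark}
The block constraint cannot be replaced by the average constraint in Corollary~\ref{clt}. Consider a symmetric network with $K=0$. The transmitters can toss a shared coin and then either stay silent or transmit uncoded at power $2P$. The distortion is then below $D^*$ by a fixed margin with probability tending to $1/2$.
\end{remark}

\section{The Average-Power Scenario}

Lemma~\ref{key} also gives an exact saddle point for the expected error.

\begin{theorem}\label{mean}
Under Assumption~\ref{as} and average power constraints, for every $N\ge1$, the game with cost $\E L/N$ has value $D^*$. A saddle point is given by
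\[
X_m(i)=\gamma(i)\sqrt{P_m/\kappa_m}\,U_m(i),\qquad \hat S(i)=c\,\gamma(i)Y(i),\qquad X_k(i)=\sqrt{P_k}\,\theta(i),
\]
for $m\le M<k$. Here the $\gamma(i)$ are secret independent uniform signs and the $\theta(i)$ are independent $\mathcal N(0,1)$ variables.
\end{theorem}

\begin{IEEEproof}
Against this adversary, $V\sim\mathcal N(0,\sigma^2I_N)$. Consider any strategy of Player 1 with finite cost. Lemma~\ref{key} and Jensen's inequality give $\E H_0\le0$. We have $\E|F_m|^2\le\E|U_m|^2$. Also $\E\ip{F[z]}{V}=0$, because $V(i)$ is independent of the inputs $F_m(i)$. Hence
\[
\E|\hat S-\bar S|^2\ge Nc^2(z^TRz+\sigma^2).
\]
The residual $S-\bar S$ is independent of $\hat S-\bar S$, so (\ref{id}) gives $\E L\ge ND^*$.

Conversely, under the stated strategy of Player 1, the error at time $i$ is
\[
S(i)-cU[a](i)-c\,\gamma(i)\big(Z(i)+J(i)\big).
\]
The variables $\gamma(i)$ and $Z(i)$ are independent of each other and of $(S,U,J(i))$. Therefore $\E L=ND^*+c^2(\E|J|^2-N\Lambda)$. Minkowski's inequality gives $\E|J|^2\le N\Lambda$, with equality for the stated adversary.
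\end{IEEEproof}

\begin{remark}
For identical sensors, these are the strategies of \cite[Theorem~1]{ARBL}. The value $D^*$ is the cost $J_C^S(M,K)$ given there, once its jamming term $K^2P$ is read as the received power $\alpha^2K^2P$. We make no claim about uniqueness.
\end{remark}

\section{Discussion and Conclusion}

Under Assumption~\ref{as} and block power constraints, uncoded transmission in the coordinated network is optimal for the whole law of the squared error, up to a bounded additive term. One pair of strategies serves for every distortion level. Coding and feedback can move this law by no more than that term, and the same is true of the adversary's knowledge of the source.

Three questions remain open. We have not shown that Assumption~\ref{as} is necessary. The error term in (\ref{saddle}) is too large to determine the error exponent at a fixed $D>D^*$. Finally, the strategy $g^*$ uses a secret orthogonal matrix, and we do not know the dispersion when coordination is absent or partial, as in Settings II and III of \cite{ARBL}.

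\appendices
\section{The Exponential Cut-Set Inequality}

For $A\subseteq\{1,\dots,M\}$, define $w^A\in\mathbb R^M$ by
\[
U[w^A]=U[a]-\E\{U[a]\mid U_m,\ m\notin A\}.
\]
Explicitly,
\[
w^A_m=\begin{cases}a_m,&m\in A,\\-\beta_mt_A,&m\notin A,\end{cases}
\qquad t_A=\frac{\sum_{l\in A}a_l\beta_l}{1+\sum_{l\notin A}\beta_l^2}.
\]
The number $t_A$ increases strictly with $A$, and $w^\emptyset=0$. By orthogonality, $(Rw^A)_m=0$ for $m\notin A$. Hence
\begin{equation}\label{compl}
w^A_m(Rw^A)_m=a_m(Rw^A)_m\quad\text{for all $m$ and $A$.}
\end{equation}

\begin{lemma}\label{weights}
Under Assumption~\ref{as}, for all sufficiently small $|\varepsilon|$ there are weights $\nu_A>0$, indexed by the nonempty sets $A$, such that
\begin{gather}
\sum_A\nu_Aw^A=z,\qquad \sum_A\nu_A(w^A)^TRw^A=\sigma^2,\label{w1}\\
\sum_A\nu_Aw^A(w^A)^T=\mathrm{diag}(\omega-\varepsilon\tau)+\varepsilon zz^T .\label{w2}
\end{gather}
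\end{lemma}

\begin{IEEEproof}
We split points repeatedly along coordinate directions, as in the theory of separately convex hulls \cite{MP}. Let $\mathcal B_A$ be the box $\{x:w^A\le x\le a\}$. Call a function multi-affine if it is affine in each coordinate separately.

\emph{Claim.} For every $A$ and every $x\in\mathcal B_A$ there is a probability distribution $p$ on the sets $A'\supseteq A$ such that:
\begin{itemize}
\item[(i)] $\psi(x)=\sum_{A'}p(A')\psi(w^{A'})$ for every multi-affine $\psi$;
\item[(ii)] $p(A)>0$ if $x_m<a_m$ for all $m\notin A$;
\item[(iii)] $p(A')>0$ for all $A'\supseteq A$ if $w^A_m<x_m<a_m$ for all $m\notin A$.
\end{itemize}

We use downward induction on $|A|$. For the full set, the box is the single point $a=w^A$. Otherwise, the corners of $\mathcal B_A$ are the points $x^{A'}$, $A'\supseteq A$, that agree with $a$ on $A'$ and with $w^A$ elsewhere. For $m\notin A$ let $\theta_m=(x_m-w^A_m)/(a_m-w^A_m)$. Every multi-affine $\psi$ satisfies
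\[
\psi(x)=\sum_{A'\supseteq A}q(A')\psi(x^{A'}),\qquad q(A')=\prod_{m\in A'\setminus A}\theta_m\prod_{m\notin A'}(1-\theta_m).
\]
The corner $x^A$ is $w^A$. For $A'\ne A$, the corner $x^{A'}$ lies in $\mathcal B_{A'}$, because $t_{A'}>t_A$. Its coordinates outside $A'$ are nonpositive, and so are smaller than those of $a$. By induction it has a representing distribution, which gives positive mass to $A'$ by (ii). Mixing these distributions and the point mass at $A$ with the weights $q$ proves (i)--(iii).

Apply the claim with $A=\{k\}$ and $x=a_ke_k$, and call the result $p^k$. By (iii), $p^k$ is positive on every set containing $k$. The functions $x_m$ and $x_lx_m$, $l\ne m$, are multi-affine. Thus $\nu^0=\sum_k(z_k/a_k)p^k$ is positive on every nonempty set and satisfies
\[
\sum_A\nu^0_Aw^A=z,\qquad \sum_A\nu^0_Aw^A_lw^A_m=0\quad(l\ne m).
\]
Next choose $s>0$ with $sz\le a$. Apply the claim with $A=\emptyset$ and $x=sz$, and divide the resulting distribution by $s$. This gives weights $\nu^1$ with
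\[
\sum_A\nu^1_Aw^A=z,\qquad \sum_A\nu^1_Aw^A_lw^A_m=sz_lz_m\quad(l\ne m).
\]
The empty set can be discarded, since $w^\emptyset=0$.

Put $\nu=\nu^0+(\varepsilon/s)(\nu^1-\nu^0)$, which is positive for small $|\varepsilon|$. Then $\sum_A\nu_Aw^A=z$, and $\sum_A\nu_Aw^A(w^A)^T=\mathrm{diag}(d)+\varepsilon zz^T$ for some $d\in\mathbb R^M$. Multiplying (\ref{compl}) by $\nu_A$ and summing over $A$ gives
\[
d_m\kappa_m+\varepsilon z_m(Rz)_m=a_m(Rz)_m ,
\]
so $d=\omega-\varepsilon\tau$. Summing also over $m$ gives $\sum_A\nu_A(w^A)^TRw^A=a^TRz=\sigma^2$, by (\ref{id}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{key}]
All $\omega_m$ are positive. Choose $\varepsilon_0$ so small that Lemma~\ref{weights} applies and $\omega_m-\varepsilon\tau_m>0$ whenever $|\varepsilon|\le\varepsilon_0$. Condition on $\Gamma$. For nonempty $A$, let
\[
v_A=\sigma^2+(w^A)^TRw^A,\qquad \ell_A(u,y)=\frac{\phi_{\sigma^2}(y-u[a])}{\phi_{v_A}(y-u[a-w^A])}.
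\]
The vector $a-w^A$ vanishes on $A$. The signal $U[w^A]$ has law $\mathcal N(0,(v_A-\sigma^2)I_N)$ and is independent of $(U_m)_{m\notin A}$. Therefore
\begin{equation}\label{one}
\E\{\ell_A(U,y)\mid U_m,\ m\notin A\}=1\quad\text{for every }y\in\mathbb R^N .
\end{equation}

Let $F(u,y)$ denote the normalized inputs that the encoders produce from observations $u$ and outputs $y$. Let $\hat y(y)=h(y,\Gamma)/c$. The density of $Y$ given $U=u$ is $\phi_{\sigma^2}(y-F(u,y)[a])$, so
\[
\E\,\frac{\ell_A(U,\hat S/c)}{\ell_A(F,Y)}
=\int\E\Big\{\ell_A\big(U,\hat y(y)\big)\,\phi_{v_A}\big(y-F(U,y)[a-w^A]\big)\Big\}\,dy .
\]
For fixed $y$, the second factor depends only on $(U_m)_{m\notin A}$. By (\ref{one}), the first factor can be replaced by $1$. The second factor then integrates to $1$, successively in $y(N),\dots,y(1)$, because the inputs at time $i$ depend on $y$ only through $y^{i-1}$. Hence
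\begin{equation}\label{cut}
\E\,\frac{\ell_A(U,\hat S/c)}{\ell_A(F,Y)}=1 .
\end{equation}

Put $\mu=\sum_A\nu_Av_A$ and $\Phi=2\sum_A\nu_Av_A\log\ell_A$. The arithmetic--geometric mean inequality with weights $\nu_Av_A/\mu$, together with (\ref{cut}), gives
\[
\E\exp\Big(\frac{\Phi(U,\hat S/c)-\Phi(F,Y)}{2\mu}\Big)\le1 .
\]
It remains to compute $\Phi$. Write $n=y-u[a]$. Up to an additive constant, which cancels in the difference,
\begin{align*}
\Phi(u,y)&=\sum_A\nu_A\Big(|n+u[w^A]|^2-\frac{v_A}{\sigma^2}|n|^2\Big)\\
&=-|n|^2+2\ip{n}{u[z]}+\sum_m(\omega_m-\varepsilon\tau_m)|u_m|^2+\varepsilon|u[z]|^2,
\end{align*}
by (\ref{w1}) and (\ref{w2}). At $(F,Y)$ we have $n=V$. At $(U,\hat S/c)$, the identity $a+z=b/c$ gives
\[
-|n|^2+2\ip{n}{U[z]}=|U[z]|^2-c^{-2}|\hat S-\bar S|^2 .
\]
Thus $\Phi(U,\hat S/c)-\Phi(F,Y)=H_\varepsilon$. Averaging over $\Gamma$ completes the proof.
\end{IEEEproof}

\section{Three Lemmas on Spherical Vectors}

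The first lemma is a known type of bound \cite{PPV,ML}. We include a short proof.

\begin{lemma}\label{dens}
Let $N\ge3$, and let $\Theta$ be uniform on the sphere of radius $\sqrt N$ and independent of $Z$. Then the density of $Z+\sqrt\Lambda\,\Theta$ is at most $C\phi_{\sigma^2}$.
\end{lemma}

\begin{IEEEproof}
Let $G\sim\mathcal N(0,I_N)$ be independent of $Z$, and put $V'=Z+\sqrt\Lambda\,G$. The density in question is that of $V'$ given $|G|^2=N$. By Bayes' rule, its ratio to $\phi_{\sigma^2}(v)$ is $\pi(N\mid v)/\pi(N)$. Here $\pi$ is the density of $|G|^2$, and $\pi(\cdot\mid v)$ is its density given $V'=v$. Stirling's formula gives $\pi(N)\ge1/(C\sqrt N)$.

Given $V'=v$, the vector $G$ is Gaussian with covariance $\sigma^{-2}I_N$. So $\sigma^2|G|^2$ is the sum of a $\chi^2_{N-1}$ variable and an independent variable. For $N\ge3$, the $\chi^2_{N-1}$ density is at most $C/\sqrt N$. Hence $\pi(N\mid v)\le C/\sqrt N$.
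\end{IEEEproof}

For a random matrix $G$ with $N$ rows, call $T\in\mathbb R^N$ \emph{predictable} if each $T(i)$ is a function of the first $i-1$ rows of $G$. Part (b) below is a version, for rotation invariant matrices, of a fact used by Fong and Tan \cite{FT} for the Gaussian channel with feedback.

\begin{lemma}\label{pred}
Let $r\ge0$ be a constant.
\begin{itemize}
\item[(a)] For every predictable $T_0$ there is a predictable $T$ with $|T|=r$ and $|T-T_0|^2\le\big|r^2-|T_0|^2\big|$.
\item[(b)] Suppose that $OG$ has the law of $G$ for every orthogonal $O$, and that $T$ is predictable with $|T|=r$. Then $(G^TG,G^TT)$ has the law of $(G^TG,rG^Te_1)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Follow $T_0$ until its accumulated energy would exceed $r^2$. Shrink that entry so that the energy equals $r^2$, and set the later entries to zero. If this never happens, enlarge the last entry so that the energy equals $r^2$. Keep all signs. The result is predictable. Each entry satisfies $(T(i)-T_0(i))^2\le|T(i)^2-T_0(i)^2|$, and the differences $T(i)^2-T_0(i)^2$ all have the same sign. Summing over $i$ gives the bound.

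(b) For deterministic $T$ the statement follows by a rotation. This covers $N=1$, and we proceed by induction on $N$. The entry $T(1)$ is a constant, and so is $r'=(r^2-T(1)^2)^{1/2}$. Given the first row of $G$, the remaining rows form an orthogonally invariant matrix, and $(T(2),\dots,T(N))$ is predictable with norm $r'$. By the induction hypothesis, replacing this vector by $(r',0,\dots,0)$ does not change the law of $(G^TG,G^TT)$. After the replacement, $T$ is deterministic.
\end{IEEEproof}

\begin{lemma}\label{norm}
Let $G\sim\mathcal N(0,\kappa I_N)$ and $\delta=\sqrt{N\kappa}\,G/|G|-G$. Let $T=\eta G+T'$, where $T'$ is rotation invariant, independent of $G$, and satisfies $T'(1)^2\lesssim0$. Suppose that $\kappa>0$ and $\eta\in\mathbb R$ depend only on the network. Then
\[
|\delta|^2\approx0,\qquad 2\ip{\delta}{T}\approx-\eta\big(|G|^2-N\kappa\big).
\]
\end{lemma}

\begin{IEEEproof}
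We have $|\delta|=\big||G|-\sqrt{N\kappa}\big|$. This is sub-Gaussian uniformly in $N$, by concentration of the Gaussian norm, so $|\delta|^2\approx0$. Since $\delta$ is parallel to $G$,
\[
2|\ip{\delta}{T'}|\le|\delta|^2+\ip{G/|G|}{T'}^2 .
\]
The last term has the law of $T'(1)^2$, so $\ip{\delta}{T'}\approx0$. Finally, $2\ip{\delta}{G}=N\kappa-|G|^2-|\delta|^2$.
\end{IEEEproof}

The condition $T'(1)^2\lesssim0$ holds for i.i.d.\ centered Gaussian vectors of fixed variance. It also holds for $Z+\sqrt\Lambda\,\Theta$, because the even moments of $\Theta(1)$ are at most those of a standard normal variable.

\end{document}
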